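\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
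\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{On the Size of the Riccati Solutions of Zero-Sum LQ Stochastic Mean-Field Games with Given Feedback Convexity/Concavity Margins}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aberkane and Dragan characterized the global solvability, under Stackelberg-type sign conditions, of the Riccati equations of a finite-horizon zero-sum linear quadratic mean-field game. Their criterion asks for two feedback laws which make the cost uniformly convex, respectively uniformly concave, in the control of the opponent. We determine what the constant $\delta$ in these two inequalities says about the solution, when the coefficients and the horizon are bounded and the feedback gains are arbitrary.
In the first part we assume also that the follower's feedback does not involve the leader's control, or that the cost is convex in the follower's open-loop control. We prove that the solution is then at most $\exp(C/\delta^2)$, with $C$ independent of the dimensions.
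In the second part we construct two-dimensional games in which the solution, and every gain of the leader that meets the criterion, are at least $\exp(c/\delta^2)$. If both additional assumptions are dropped, no bound in terms of $\delta$ exists.
\end{abstract}

\section{Introduction}
Stochastic differential equations (SDEs) of McKean--Vlasov type describe a representative member of a large interacting population, and they are a basic model of mean-field control and game theory \cite{Carmona}. In the linear quadratic (LQ) case the feedback synthesis rests on two coupled matrix Riccati differential equations, introduced in \cite{Yong}. For a single player, their solvability with the appropriate signs is equivalent to the uniform convexity of the cost \cite{Sun17}, as it is without mean-field terms \cite{SLY}.

This paper deals with two-player zero-sum games, for which the quadratic terms of the Riccati equations have no definite sign (see \cite{BB,McAsey}). Sun \cite{Sun21} proved global solvability when the cost is uniformly convex in the control of the minimizer and uniformly concave in that of the maximizer, the other control being zero. Sun, Wang and Wu \cite{SWW} extended this to mean-field games. The condition is not necessary \cite{Sun21}. It is, however, quantitative: if the two inequalities hold with a constant $\delta$, which we call the \emph{margin}, then the solution is $O(1/\delta)$ (see Remark \ref{r.open}). Aberkane and Dragan \cite{AD} reached a necessary and sufficient condition by replacing the zero control with a feedback law whose gains may be chosen freely. They gave two versions. In the first, the feedback of the follower may involve the current control of the leader, and one obtains Stackelberg-type sign conditions. In the second it may not, and one obtains the stronger sign conditions of \cite{SWW}.

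It is natural to ask whether the criterion of \cite{AD} can be made quantitative too. Does the margin bound the solution? Does it protect solvability against errors in the data? Can the search for the gains be confined to a ball of moderate radius? The comparison inequalities of \cite{AD} leave these questions open, because the barriers they provide depend on the unknown gains. Later work has treated long-time behavior under the open-loop condition \cite{SY} and iterative computation on an infinite horizon \cite{Wang}. We know of no earlier upper or lower estimate in terms of the feedback margin alone.

Our contributions, for games whose coefficients and horizon are bounded by a given number $\Lambda$, are the following.
\begin{itemize}
\item[i)] Suppose that the second version of the criterion holds with margin $\delta\le1$. Alternatively, suppose that the first version does, and that the cost is convex in the follower's open-loop control, as in the equilibrium theorem of \cite{AD}. Then the Riccati solution is at most $\exp(C/\delta^2)$, gains of this size achieve the margin $\delta/2$, and solvability survives perturbations of size $\exp(-C/\delta^2)$. The constant $C$ depends only on $\Lambda$ (\textbf{Theorem \ref{t.upper}}).
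\item[ii)] These three estimates are optimal up to the value of $C$. This is already so for deterministic games with $\Lambda=16$, two states, one input per player and uniformly smooth time-varying coefficients. In these games \emph{every} gain of the leader that makes the cost convex is at least $\exp(c/\delta^2)$ (\textbf{Theorem \ref{t.lower}}).
\item[iii)] For the first version alone there is no estimate of the solution at all, even for scalar games with constant coefficients (\textbf{Proposition \ref{p.none}}).
\end{itemize}
We use the operator representation of the cost, as in \cite{MouYong,SLY}. Shifting the control weights of the two players in opposite directions is a device of \cite{Sun21,SWW}, where it strengthens the convexity and the concavity. Here we shift them the other way, which opens a spectral gap that does not depend on the gains. The main work is to return from the shifted game to the original one.

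Section 2 describes the game and recalls the criterion of \cite{AD}. Section 3 contains the estimates and the examples, and Section 4 some closing comments. A standard lemma is proved in the Appendix.

\medskip
\noindent\textbf{Notations.} We write $A^\top$ for the transpose and $|\cdot|$ for the Euclidean and spectral norms. The symbol $\|\cdot\|$ is used for $L^2$ norms and the corresponding operator norms. The letter $C$ denotes positive constants that depend only on $\Lambda$ and may change from line to line.

\section{The game}
Let $w=(w_1,\dots,w_r)$, $r\ge1$, be a standard Wiener process with natural filtration $\{\mathcal F_t\}$. For $s\in[0,T)$ let $\cU_s$ be the Hilbert space of the nonanticipative processes $u=(u_1,u_2)$ on $[s,T]$, with values in $\R^{m_1}\times\R^{m_2}$, such that $\|u\|^2=\E\int_s^T|u|^2dt<\infty$. The state $x(t)\in\R^n$ solves
\begin{equation}\label{e.sys}
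dx=\big(A_0x+\bar A_0\E x+B_0u+\bar B_0\E u\big)dt+\sum_{j=1}^r\big(A_jx+\bar A_j\E x+B_ju+\bar B_j\E u\big)dw_j
\end{equation}
with $x(s)=\xi\in L^2(\mathcal F_s;\R^n)$. The cost is
\begin{align}
\cJ(s,\xi;u)=\frac12\E\Big\{&\ip{G_Tx(T)}{x(T)}+\ip{\bar G_T\E x(T)}{\E x(T)}+\int_s^T\big(\ip{Mx}{x}+2\ip{x}{Lu}+\ip{Ru}{u}\big)dt\notag\\
&+\int_s^T\big(\ip{\bar M\E x}{\E x}+2\ip{\E x}{\bar L\E u}+\ip{\bar R\E u}{\E u}\big)dt\Big\}.\label{e.cost}
\end{align}
All coefficients are deterministic and continuous on $[0,T]$, and $G_T,\bar G_T,M,\bar M,R,\bar R$ are symmetric. Player 1 (the leader) maximizes $\cJ$ and Player 2 (the follower) minimizes it. We put
\[
P_1u=(u_1,0),\qquad P_2u=(0,u_2),\qquad \Sigma=P_1-P_2 .
\]
A hat denotes the sum of a coefficient and its barred companion, for instance $\hat R=R+\bar R$. We identify a game $\cG$ with its coefficients. Its norm $\|\cG\|$ is the largest value on $[0,T]$ of the spectral norms of $A_0,B_0,M,L,R,G_T$, of the block columns $\mathrm{col}(A_1,\dots,A_r)$ and $\mathrm{col}(B_1,\dots,B_r)$, and of the hatted versions of all these matrices.

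The following notation lets us treat the two Riccati equations together. For a random vector $\xi$ put $\bxi=\mathrm{col}(\xi-\E\xi,\E\xi)$, so that $\E|\bxi|^2=\E|\xi|^2$. The processes $\bx,\bu,\bu_1,\bu_2$ are defined likewise. Let $\bA=\mathrm{diag}(A_0,\hat A_0)$ and $\bB=\mathrm{diag}(B_0,\hat B_0)$, and define $\mathbf M,\mathbf L,\mathbf R,\mathbf G_T$ in the same way. For $1\le j\le r$ let
\[
\bC_j=\begin{pmatrix}A_j&0\\0&0\end{pmatrix},\quad
\bC_{r+j}=\begin{pmatrix}0&\hat A_j\\0&0\end{pmatrix},\quad
\bD_j=\begin{pmatrix}B_j&0\\0&0\end{pmatrix},\quad
\bD_{r+j}=\begin{pmatrix}0&\hat B_j\\0&0\end{pmatrix}.
\]
From now on sums over $j$ run from $1$ to $2r$. If $\bY=\mathrm{diag}(Y,\hat Y)$ is a symmetric, continuously differentiable function, It\^o's formula gives
\begin{equation}\label{e.ito}
\frac{d}{dt}\E\ip{\bY\bx}{\bx}=\E\Big[\ip{\dot\bY\bx}{\bx}+2\ip{\bY\bx}{\bA\bx+\bB\bu}+\sum_j\ip{\bY(\bC_j\bx+\bD_j\bu)}{\bC_j\bx+\bD_j\bu}\Big].
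\end{equation}
The Riccati equations of \cite{Yong,SWW,AD} for the pair $(X,\hat X)$ are the diagonal blocks of the following terminal value problem (TVP) for $\bX=\mathrm{diag}(X,\hat X)$:
\begin{equation}\label{e.ric}
-\dot\bX=\bA^\top\bX+\bX\bA+\sum_j\bC_j^\top\bX\bC_j+\mathbf M-\cS^\top\cR^{-1}\cS,\qquad \bX(T)=\mathbf G_T,
\end{equation}
where
\[
\cR=\mathbf R+\sum_j\bD_j^\top\bX\bD_j,\qquad \cS=\bB^\top\bX+\sum_j\bD_j^\top\bX\bC_j+\mathbf L^\top .
\]
The matrices $\cR$, $\cS$ and $\bF=-\cR^{-1}\cS$ are block diagonal. We denote by $\cR_{ik}$ the submatrix of $\cR$ formed by the rows of Player $i$ and the columns of Player $k$, and by $\bF_i$ the rows of $\bF$ that belong to Player $i$.

\begin{definition}
The game is \emph{solvable} if the TVP \eqref{e.ric} has a solution on $[0,T]$ along which
\begin{equation}\label{e.sign}
\cR_{22}>0,\qquad \cR^\sharp:=\cR_{11}-\cR_{12}\cR_{22}^{-1}\cR_{21}<0 .
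\end{equation}
It is \emph{strongly solvable} if also $\cR_{11}<0$ on $[0,T]$.
\end{definition}

We now state the conditions of \cite{AD} with their margin $\delta>0$ displayed. The gains $\mathbf K=\mathrm{diag}(K,\hat K)$, $\mathbf W=\mathrm{diag}(W,\hat W)$ and $\boldsymbol\Phi=\mathrm{diag}(\Phi,\hat\Phi)$ are continuous matrix functions on $[0,T]$.
\begin{description}
\item[C1$(\delta)$.] For some $\mathbf K,\mathbf W$, the law $\bu_2=\mathbf K\bx+\mathbf W\bu_1$ gives $\cJ(0,0;u)\le-\delta\|u_1\|^2$ for all $u_1$.
\item[C2$(\delta)$.] For some $\boldsymbol\Phi$, the law $\bu_1=\boldsymbol\Phi\bx$ gives $\cJ(0,0;u)\ge\delta\|u_2\|^2$ for all $u_2$.
\item[C3$(\delta)$.] Condition C1$(\delta)$ holds with $\mathbf W=0$.
\end{description}

\begin{thm}[{\cite[Theorems 3.15 and 3.17]{AD}}]\label{t.AD}
The game is solvable if and only if \textup{C1}$(\delta)$ and \textup{C2}$(\delta)$ hold for some $\delta>0$. It is strongly solvable if and only if \textup{C2}$(\delta)$ and \textup{C3}$(\delta)$ hold for some $\delta>0$.
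\end{thm}

In \cite{AD} the strong sign conditions are displayed in the convention of \cite{SWW}, where Player 1 minimizes. We have written them for a maximizing Player 1, in agreement with C2 and C3. We shall also use the following condition.
\begin{description}
\item[A.] $\cJ(0,0;(0,u_2))\ge0$ for all $u_2$.
\end{description}
By \cite[Theorem 2.2]{AD}, a solvable game satisfying A has an open-loop Stackelberg equilibrium from every $\xi\in\R^n$, with value $\frac12\ip{\hat X(0)\xi}{\xi}$.

For $s\le\sigma$ we regard $\cU_\sigma$ as a subspace of $\cU_s$, extending controls by zero. In this way the four conditions pass from $[0,T]$ to every $[s,T]$. A matrix $\mathrm{diag}(Y,\hat Y)$ is identified with the operator $\xi\mapsto Y(\xi-\E\xi)+\hat Y\E\xi$ on $L^2(\mathcal F_s;\R^n)$. For $s>0$, an inequality between such self-adjoint operators is equivalent to the matrix inequality: test it on $\xi_0$ and on $\xi_0\,\mathrm{sign}\,w_1(s)$, $\xi_0\in\R^n$. The matrix inequalities so obtained extend to $s=0$ and $s=T$ by continuity.

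The next lemma is standard. Its proof is in the Appendix.

\begin{lem}\label{l.op}
Let $\|\cG\|\le\Lambda$ and $T\le\Lambda$.
\begin{itemize}
\item[a)] There are operators $\Pi_s=\Pi_s^*$, $\Gamma_s$ and $H_s=H_s^*$, of norm at most $C$, such that
\[
2\cJ(s,\xi;u)=\ip{\Pi_s\xi}{\xi}+2\ip{\Gamma_s\xi}{u}+\ip{H_su}{u}.
\]
If $\cG$ is replaced by $\cG'$ with $\|\cG'-\cG\|\le1$, they change by at most $C\|\cG'-\cG\|$.
\item[b)] Suppose that \eqref{e.ric} has a solution on $[s,T]$, and put $\bv=\bu-\bF\bx$. Then
\begin{equation}\label{e.square}
2\cJ(s,\xi;u)=\E\ip{\bX(s)\bxi}{\bxi}+\E\int_s^T\ip{\cR\bv}{\bv}dt .
\end{equation}
For $\xi=0$ the map $V:u\mapsto v$ is an isomorphism of $\cU_s$ which maps every $\cU_\sigma$, $\sigma\ge s$, onto itself. The operator $H_s$ is boundedly invertible, the feedback $\bu=\bF\bx$ generates the control $-H_s^{-1}\Gamma_s\xi$, and
\begin{equation}\label{e.X}
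\bX(s)=\Pi_s-\Gamma_s^*H_s^{-1}\Gamma_s .
\end{equation}
\end{itemize}
\end{lem}

\begin{rem}\label{r.open}
The hypothesis of \cite{Sun21,SWW} is that C2$(\delta)$ and C3$(\delta)$ hold with zero gains. In that case
\[
-\ip{H_su}{\Sigma u}=\ip{H_sP_2u}{P_2u}-\ip{H_sP_1u}{P_1u}\ge2\delta\|u\|^2 .
\]
Hence $\|H_s^{-1}\|\le1/(2\delta)$, and \eqref{e.X} gives $|\bX|\le C/\delta$ for $\delta\le1$.
\end{rem}

\section{The Riccati equations}

\subsection{Preliminary estimates}
Throughout this subsection we assume that $\|\cG\|\le\Lambda$, $T\le\Lambda$, $0<\delta\le1$, and that C1$(\delta)$ and C2$(\delta)$ hold. Whenever a matrix is added to $R$, the weight $\bar R$ is kept fixed. The same matrix is then added to $\hat R$ and to $H_s$, while $\Pi_s$ and $\Gamma_s$ do not change.

Let $\cG^+$ and $\cG^-$ be the games with the control weights $R+\delta P_1$ and $R-\delta P_2$. The objects attached to them carry the superscripts $\pm$.

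\begin{lem}\label{l.sign}
The games $\cG^\pm$ satisfy \textup{C1}$(\delta/2)$ and \textup{C2}$(\delta/2)$. For the game $\cG$ we have, on $[0,T]$,
\begin{equation}\label{e.margin}
\cR_{22}\ge\delta I,\qquad \cR^\sharp\le-\delta I,\qquad |\cR^{-1}|\le\delta^{-1}(1+|\cR|/\delta)^2 .
\end{equation}
If \textup{C3}$(\delta)$ holds, then $\cG^\pm$ satisfy \textup{C3}$(\delta/2)$, and $\cR_{11}\le-\delta I$.
\end{lem}
\begin{proof}
For $0\le\beta\le\delta$, the weights $R+\beta P_1$ and $R-\beta P_2$ satisfy the assumed conditions with the original gains and the margin $\delta/2$. By Theorem \ref{t.AD} and Lemma \ref{l.op}, the operators $H_s+\beta P_1$ and $H_s-\beta P_2$ are invertible for all these $\beta$. Differentiating \eqref{e.X} with respect to $\beta$ shows that $\bX^-\le\bX\le\bX^+$. Therefore
\[
\cR^-+\delta P_2\le\cR\le\cR^+-\delta P_1 .
\]
Since $\ip{\cR^\sharp\bu_1}{\bu_1}=\min_{\bu_2}\ip{\cR\bu}{\bu}$, the sign conditions for $\cR^\pm$ give the bounds on $\cR_{22}$, $\cR^\sharp$ and $\cR_{11}$. The bound on $\cR^{-1}$ follows from the block triangular factorization of $\cR$ with middle factor $\mathrm{diag}(\cR^\sharp,\cR_{22})$.
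\end{proof}

For $|\lambda|<\delta$ let $\cG_\lambda$ be the game with the control weight $R+\delta\Sigma+\lambda I$. Under the feedback from C2$(\delta)$, twice its cost from the zero state is at least $(\delta+\lambda)\|u\|^2$. Under the feedback from C1$(\delta)$ it is at most $-(\delta-\lambda)\|u\|^2$. Hence $\cG_\lambda$ is solvable, and it is strongly solvable if C3$(\delta)$ holds. We write $\bX_\lambda,\cR_\lambda$ for its matrices, and we mark with a tilde the objects attached to $\lambda=0$. In particular $\tilde H_s=H_s+\delta\Sigma$. This operator is self-adjoint, and $\tilde H_s+\lambda I$ is invertible for all $|\lambda|<\delta$. Thus
\begin{equation}\label{e.gap}
\|\tilde H_s^{-1}\|\le1/\delta,\qquad 0\le s<T .
\end{equation}
Let $\bQ$ be the solution of the linear TVP
\begin{equation}\label{e.Q}
-\dot\bQ=(\bA+\bB\tilde\bF)^\top\bQ+\bQ(\bA+\bB\tilde\bF)+\sum_j(\bC_j+\bD_j\tilde\bF)^\top\bQ(\bC_j+\bD_j\tilde\bF)+\tilde\bF^\top\tilde\bF,\quad \bQ(T)=0 .
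\end{equation}
It is block diagonal. We put $\Xi=I+\sum_j\bD_j^\top\bQ\bD_j$. States will be measured with $I+\bQ$ and controls with $\Xi$. This choice is what yields the exponent $2$ when the noise depends on the controls.

\begin{lem}\label{l.center}
The following hold on $[0,T]$.
\begin{itemize}
\item[a)] $0\le\bQ\le C\delta^{-2}I$ and $\tilde\cS^\top\Xi^{-1}\tilde\cS\le C(I+\bQ)$.
\item[b)] $|\Xi^{1/2}\tilde\cR^{-1}\Xi^{1/2}|\le3/\delta$ and $\tilde\cR_{22}\ge\frac\delta3\Xi_{22}$. Under \textup{C3}$(\delta)$, also $\tilde\cR_{11}\le-\frac\delta3\Xi_{11}$.
\end{itemize}
\end{lem}
\begin{proof}
a) Apply \eqref{e.ito} to $\bQ$ along the feedback $\bu=\tilde\bF\bx$. By Lemma \ref{l.op},
\begin{equation}\label{e.energy}
\E\ip{\bQ(s)\bxi}{\bxi}=\|\tilde H_s^{-1}\Gamma_s\xi\|^2 .
\end{equation}
Together with \eqref{e.gap}, this gives the bounds on $\bQ$. By \eqref{e.X} we have $\|\tilde\bX(s)\xi\|\le C\|\xi\|+C\|\tilde H_s^{-1}\Gamma_s\xi\|$, whence $\tilde\bX^2\le C(I+\bQ)$. For arbitrary vectors $\bx,\bu$ we get
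\[
\ip{\tilde\cS\bx}{\bu}=\ip{\tilde\bX\bx}{\bB\bu}+\sum_j\ip{\bC_j\bx}{\tilde\bX\bD_j\bu}+\ip{\bx}{\mathbf L\bu}
\le C\ip{(I+\bQ)\bx}{\bx}^{1/2}\ip{\Xi\bu}{\bu}^{1/2},
\]
which is the remaining assertion.

b) Let $\lambda=\pm\delta/2$. If $|\mu|\ge\delta$, then
\[
\frac1\mu-\frac1{\mu+\lambda}=\frac{\lambda}{\mu(\mu+\lambda)},\qquad 0<\mu(\mu+\lambda)\le\frac32\mu^2 .
\]
The spectral theorem for $\tilde H_s$, with \eqref{e.X} and \eqref{e.energy}, gives $\pm(\bX_{\pm\delta/2}-\tilde\bX)\ge\frac\delta3\bQ$. Consequently
\begin{equation}\label{e.between}
\cR_{-\delta/2}+\tfrac\delta3\Xi\le\tilde\cR\le\cR_{\delta/2}-\tfrac\delta3\Xi .
\end{equation}
The assertions about $\tilde\cR_{22}$ and $\tilde\cR_{11}$ follow from the sign conditions for $\cR_{\pm\delta/2}$. By \eqref{e.sign}, each of these two matrices has $2m_1$ negative and $2m_2$ positive eigenvalues. So \eqref{e.between} shows that $\Xi^{-1/2}\tilde\cR\Xi^{-1/2}$ has at least $2m_1$ eigenvalues below $-\delta/3$ and at least $2m_2$ above $\delta/3$. These are all its eigenvalues.
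\end{proof}

We call a control \emph{pure} if only one player acts, that is, if $\Sigma u=-\vartheta u$ with $\vartheta=\pm1$. The value $\vartheta=1$ corresponds to Player 2. The next lemma is where the gap \eqref{e.gap} is used at all intermediate times.

\begin{lem}\label{l.trunc}
Let $u\in\cU_s$ be pure, let $x$ be the corresponding state with $x(s)=0$, and let $\bv=\bu-\tilde\bF\bx$. Then
\[
\vartheta\,\E\int_s^\sigma\ip{\tilde\cR\bv}{\bv}dt\le\frac C\delta\|H_su\|\,\|u\|,\qquad s\le\sigma\le T .
\]
\end{lem}
\begin{proof}
Put $f=H_su$ and $\psi(\sigma)=\E\int_s^\sigma\ip{\tilde\cR\bv}{\bv}dt$. Then $\tilde H_su=f-\vartheta\delta u$, and \eqref{e.square} gives
\[
\vartheta\psi(T)=\vartheta\ip{\tilde H_su}{u}=\vartheta\ip fu-\delta\|u\|^2 .
\]
By continuity we may assume $\sigma<T$. Let $p\in\cU_\sigma$ be defined by $\tilde Vp=1_{[\sigma,T]}v$. For $p'\in\cU_\sigma$ the process $\tilde Vp'$ vanishes before $\sigma$, so the polarized form of \eqref{e.square} gives $\ip{\tilde H_\sigma p}{p'}=\ip{\tilde H_su}{p'}$. Hence $\|\tilde H_\sigma p\|\le\|\tilde H_su\|$. Using \eqref{e.gap} at the time $\sigma$, we obtain
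\[
|\psi(T)-\psi(\sigma)|=|\ip{\tilde H_\sigma p}{p}|\le\frac1\delta\|\tilde H_su\|^2=\frac1\delta\|f\|^2-2\vartheta\ip fu+\delta\|u\|^2 .
\]
When the last two displays are added, the terms $\delta\|u\|^2$ cancel:
\[
\vartheta\psi(\sigma)\le\delta^{-1}\|f\|^2-\vartheta\ip fu .
\]
It remains to use $\|f\|\le C\|u\|$.
\end{proof}

\begin{prop}\label{p.pure}
Every $u\in\cU_s$ with $u_1=0$ satisfies $\|u\|\le e^{C/\delta^2}\|H_su\|$. Under \textup{C3}$(\delta)$ the same holds for every $u\in\cU_s$ with $u_2=0$.
\end{prop}
\begin{proof}
Let $x$, $\bv$, $\vartheta$ be as in Lemma \ref{l.trunc}, and put
\[
\theta=\|H_su\|\,\|u\|,\qquad q(t)=\E\ip{\Xi\bu}{\bu},\qquad g(t)=\E\ip{(I+\bQ)\bx}{\bx}.
\]
We have $\ip{\tilde\cR\bv}{\bv}=\ip{\tilde\cR\bu}{\bu}+2\ip{\tilde\cS\bx}{\bu}+\ip{\tilde\cR^{-1}\tilde\cS\bx}{\tilde\cS\bx}$. In both cases of the statement, Lemma \ref{l.center} gives
\begin{align*}
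\vartheta\ip{\tilde\cR\bv}{\bv}&\ge\frac\delta3|\Xi^{1/2}\bu|^2-2|\Xi^{1/2}\bu|\,|\Xi^{-1/2}\tilde\cS\bx|-\frac3\delta|\Xi^{-1/2}\tilde\cS\bx|^2\\
&\ge\frac\delta6\ip{\Xi\bu}{\bu}-\frac C\delta\ip{(I+\bQ)\bx}{\bx}.
\end{align*}
By Lemma \ref{l.trunc},
\begin{equation}\label{e.q}
\int_s^\sigma q\,dt\le\frac C{\delta^2}\Big(\theta+\int_s^\sigma g\,dt\Big),\qquad s\le\sigma\le T .
\end{equation}
Next we insert \eqref{e.Q} in \eqref{e.ito} and drop the nonpositive sum that comes from \eqref{e.Q}:
\begin{align*}
\frac d{dt}\E\ip{\bQ\bx}{\bx}
&\le\E\Big[2\ip{\bB^\top\bQ\bx}{\bu-\tilde\bF\bx}-|\tilde\bF\bx|^2+\sum_j|\bQ^{1/2}(\bC_j\bx+\bD_j\bu)|^2\Big]\\
&\le\E\Big[2|\bB^\top\bQ\bx|^2+|\bu|^2+2\sum_j|\bQ^{1/2}\bC_j\bx|^2+2\sum_j|\bQ^{1/2}\bD_j\bu|^2\Big]\\
&\le C|\bQ|\,g+2q .
\end{align*}
Also $\frac d{dt}\E|\bx|^2\le C(g+q)$. Since $|\bQ|\le C\delta^{-2}$, it follows that $\dot g\le C\delta^{-2}g+Cq$. We integrate from $g(s)=0$ and use \eqref{e.q}:
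\[
g(\sigma)\le\frac C{\delta^2}\Big(\theta+\int_s^\sigma g\,dt\Big).
\]
Gronwall's lemma gives $g\le e^{C/\delta^2}\theta$. Then \eqref{e.q} gives $\|u\|^2\le\int_s^Tq\,dt\le e^{C/\delta^2}\theta$, which is the claim.
\end{proof}

\begin{lem}\label{l.split}
If $\|u\|\le N\|H_su\|$ for all pure $u\in\cU_s$, then $\|H_s^{-1}\|\le CN^2/\delta^2$.
\end{lem}
\begin{proof}
By \eqref{e.gap}, the operator
\[
\Delta=\tilde H_s^2-\delta^2I=H_s^2+\delta(H_s\Sigma+\Sigma H_s)
\]
is nonnegative, and $\|\Delta\|\le C$. Let $u\in\cU_s$ be arbitrary and $f=H_su$. Then
\[
\|\Delta u\|^2\le C\ip{\Delta u}{u}=C\big(\|f\|^2+2\delta\ip f{\Sigma u}\big)\le C\|f\|\,\|u\| .
\]
Now $\delta H_s\Sigma u=\Delta u-H_sf-\delta\Sigma f$, and $P_1,P_2$ are the operators $\frac12(I\pm\Sigma)$. Hence
\[
\|u\|\le N\big(\|H_sP_1u\|+\|H_sP_2u\|\big)\le CN\delta^{-1}(\|f\|\,\|u\|)^{1/2},
\]
and the result follows.
\end{proof}

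\subsection{An upper bound for the solution of the TVP (\ref{e.ric})}
We can now prove the first main result.

\begin{thm}\label{t.upper}
Let $\|\cG\|\le\Lambda$, $T\le\Lambda$ and $0<\delta\le1$. Assume one of the following:
\begin{itemize}
\item[a)] \textup{C2}$(\delta)$ and \textup{C3}$(\delta)$ hold;
\item[b)] \textup{C1}$(\delta)$, \textup{C2}$(\delta)$ and \textup{A} hold.
\end{itemize}
Then there is a constant $C$, depending only on $\Lambda$, such that:
\begin{itemize}
\item[i)] $|X|$, $|\hat X|$ and $|\bF|$ are at most $\exp(C/\delta^2)$ on $[0,T]$;
\item[ii)] \textup{C1}$(\delta/2)$ and \textup{C2}$(\delta/2)$ hold with gains bounded by $\exp(C/\delta^2)$, and with $\mathbf W=0$ in case a);
\item[iii)] every game $\cG'$ with $\|\cG'-\cG\|\le\exp(-C/\delta^2)$ is solvable, and strongly solvable in case a).
\end{itemize}
\end{thm}
\begin{proof}
i) By \eqref{e.X} and \eqref{e.margin}, it is enough to show that
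\begin{equation}\label{e.inv}
\|H_s^{-1}\|\le e^{C/\delta^2},\qquad 0\le s<T .
\end{equation}
In case a) this follows from Proposition \ref{p.pure} and Lemma \ref{l.split}.

Consider case b). Let $u\in\cU_s$ and $f=H_su$. Proposition \ref{p.pure}, applied to $P_2u$, gives
\begin{equation}\label{e.u2}
\|u_2\|\le e^{C/\delta^2}\big(\|f\|+\|u_1\|\big).
\end{equation}
Suppose first that $P_2f=0$. Then $u_2$ is a critical point of $\cJ(s,0;(u_1,\cdot))$. This function is convex by A, so $u_2$ minimizes it. Comparing $u_2$ with the response supplied by C1$(\delta)$, we get
\[
\ip f{P_1u}=\ip{H_su}u\le-2\delta\|u_1\|^2 .
\]
Thus $\|u_1\|\le\|f\|/(2\delta)$. With \eqref{e.u2} this proves $\|H_s^{-1}P_1\|\le e^{C/\delta^2}$. The adjoint $P_1H_s^{-1}$ has the same norm, so $\|u_1\|\le e^{C/\delta^2}\|f\|$ for \emph{every} $u\in\cU_s$. A second use of \eqref{e.u2} gives \eqref{e.inv}.

ii) The game $\cG^+$ satisfies the hypotheses of the theorem with the margin $\delta/2$, so \eqref{e.inv} holds for it. The game $\cG^-$ may fail to satisfy A, and we argue differently. If $u_1=0$, Proposition \ref{p.pure} applies to $\cG^-$ with the margin $\delta/2$. If $u_2=0$, then $H_s^-u=H_su$ and \eqref{e.inv} applies. So Lemma \ref{l.split} gives \eqref{e.inv} for $\cG^-$ too. By \eqref{e.X} and Lemma \ref{l.sign}, both applied to $\cG^\pm$, the matrices $\bF^\pm$, $\cR^\pm$ and $(\cR_{22}^\pm)^{-1}$ are bounded by $e^{C/\delta^2}$.

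Take $\boldsymbol\Phi=\bF_1^-$. Formula \eqref{e.square} for $\cG^-$ gives
\[
2\cJ(0,0;u)-\delta\|u_2\|^2=\E\int_0^T\ip{\cR^-_{22}\bv_2}{\bv_2}dt\ge0 .
\]
Take $\mathbf W=0$ in case a) and $\mathbf W=-(\cR_{22}^+)^{-1}\cR^+_{21}$ in case b), and let $\mathbf K=\bF_2^+-\mathbf W\bF_1^+$. In \eqref{e.square} for $\cG^+$ we then have $\bv_2=\mathbf W\bv_1$, so the integrand is nonpositive. Hence $2\cJ(0,0;u)+\delta\|u_1\|^2\le0$.

iii) Let $\eta=\|\cG'-\cG\|\le\exp(-C_1/\delta^2)$, where $C_1=C_1(\Lambda)$ is sufficiently large. By Lemma \ref{l.op} a) and \eqref{e.inv}, each $H_s'$ is invertible and $\|(H_s')^{-1}-H_s^{-1}\|\le\eta e^{C/\delta^2}$. Formula \eqref{e.X} then gives
\[
|\bX'-\bX|+|\cR'-\cR|\le\eta e^{C/\delta^2}
\]
on every interval $[s,T]$ on which the solution $\bX'$ for $\cG'$ exists. The same estimate holds for the terminal values. For $C_1$ large, the sign inequalities of Lemma \ref{l.sign} therefore hold for $\cR'$ with $\delta/2$ in place of $\delta$. So $\bX'$ exists near $T$, and it stays in a compact set on which the right-hand side of \eqref{e.ric} is regular. It extends to $[0,T]$ with the required signs.
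\end{proof}

Since the bound does not involve the gains, these may be allowed to degenerate at the initial time.

\begin{cor}\label{c.sing}
Suppose that for one $\delta>0$ and every $s\in(0,T)$, the restriction of the game to $[s,T]$ satisfies a) or b) of Theorem \ref{t.upper}, with gains that may depend on $s$. Then the game is solvable on $[0,T]$.
\end{cor}
\begin{proof}
We may assume $\delta\le1$. Theorem \ref{t.upper} and Lemma \ref{l.sign} show that $\bX$ is bounded on $(0,T]$ and satisfies \eqref{e.margin} there. Hence $\dot\bX$ is bounded, and $\bX$ extends to $t=0$ with the same sign inequalities.
\end{proof}

\subsection{Optimality of the upper bound}
The games considered from now on have neither diffusion nor mean-field terms. Thus $X=\hat X$, and computations with random controls can be done path by path.

Let $\eps>0$. Let $\varphi$ and $\rho$ be smooth functions on $[0,1]$ with $\varphi>0$, $\dot\varphi>0$ and $\rho\ge\eps$, and let $\alpha>\int_0^1\rho\,dt$. Consider the game with state $x=(y,z)\in\R^2$ and scalar controls given by
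\begin{equation}\label{e.ex}
\begin{gathered}
\dot y=u_1,\qquad \dot z=\dot\varphi\,(\eps u_1-u_2),\\
2\cJ=\E\Big[\ip{G_Tx(1)}{x(1)}+\int_0^1\big(-\eps u_1^2+2u_1u_2+\rho u_2^2\big)dt\Big].
\end{gathered}
\end{equation}
To define $G_T$ we put, for $\beta\in\{0,\eps\}$,
\[
a_\beta(t)=\alpha-\int_t^1\frac{\rho-\beta}{1+\eps(\rho-\beta)}\,d\tau,\qquad
c(t)=\eps\int_0^t\dot\varphi^2d\tau,\qquad
Z_\beta=\begin{pmatrix}a_\beta&\varphi\\ \varphi&c\end{pmatrix}.
\]
We also put $a_*(t)=\alpha-\int_t^1\rho\,d\tau$. Then $0<a_*\le a_0\le a_\eps$ and $Z_0(1)=Z_\eps(1)$.

\begin{lem}\label{l.family}
Assume that $a_\eps c<\varphi^2$ on $[0,1]$, and let $G_T=Z_0(1)^{-1}$. Then the game \eqref{e.ex} satisfies \textup{C2}$(\eps/2)$ and \textup{C3}$(\eps/2)$, and $\cJ(0,0;(u_1,0))\le0$ for all $u_1$. Its Riccati solution is $X=Z_0^{-1}$. In particular,
\begin{equation}\label{e.X22}
X_{22}(0)=-a_0(0)/\varphi(0)^2 .
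\end{equation}
\end{lem}
\begin{proof}
Let $R_\beta=R-\beta P_2$, so that $\det R_\beta=-1-\eps(\rho-\beta)<0$. The second row of $B_0$ is $-\dot\varphi$ times the first row of $R_\beta$, for both values of $\beta$. It follows that
\[
-B_0R_\beta^{-1}B_0^\top=\begin{pmatrix}\dfrac{\rho-\beta}{1+\eps(\rho-\beta)}&\dot\varphi\\[2mm] \dot\varphi&\eps\dot\varphi^2\end{pmatrix}=\dot Z_\beta .
\]
By assumption $\det Z_\beta<0$. So $Z_\beta^{-1}$ solves the Riccati equation $\dot X=XB_0R_\beta^{-1}B_0^\top X$, $X(1)=G_T$, of the game with the weight $R_\beta$. For $\beta=0$ this gives $X$, and \eqref{e.X22} follows from $c(0)=0$.

Let $\Phi=\hat\Phi$ be the first row of $-R_\eps^{-1}B_0^\top Z_\eps^{-1}$. Formula \eqref{e.square} for the weight $R_\eps$ gives
\[
2\cJ-\eps\|u_2\|^2=\E\int_0^1(\rho-\eps)v_2^2\,dt\ge0,
\]
which is C2$(\eps/2)$.

For $t>0$, the two Schur complements of $Z_0$ give
\begin{equation}\label{e.schur}
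\ip{Xx}x=\frac{y^2}{a_0}-\frac{(z-\varphi y/a_0)^2}{\varphi^2/a_0-c}=\frac{z^2}c-\frac{(y-\varphi z/c)^2}{\varphi^2/c-a_0},
\end{equation}
where all denominators are positive. Under the feedback $u_2=-y/a_*$ we have $2u_1u_2+\rho u_2^2=-\frac d{dt}(y^2/a_*)$. Since $\ip{G_Tx}x\le y^2/\alpha$ and $a_*(1)=\alpha$, we get $2\cJ\le-\eps\|u_1\|^2$. This is C3$(\eps/2)$.

Finally, if $u_2=0$, then $z(1)^2\le c(1)\,\eps\int_0^1u_1^2dt$ by the Cauchy--Schwarz inequality. Since $\ip{G_Tx}x\le z^2/c(1)$, we get $\cJ\le0$.
\end{proof}

By \eqref{e.X22}, we want $\varphi(0)$ to be as small as possible. On an interval where $\varphi$ grows like $e^{kt}$, the function $c$ is of order $\eps k\varphi^2$. If $a_\eps$ is of order $\eps$ there, the hypothesis of the lemma allows $k$ to be of order $\eps^{-2}$. This leads to the second main result.

\begin{thm}\label{t.lower}
Let $0<\delta\le1/400$ and $N_\delta=\exp\big(1/(240\delta^2)\big)$. There is a game $\cG^\delta$ of the form \eqref{e.ex}, with $\|\cG^\delta\|\le16$, which satisfies \textup{C2}$(\delta)$ and \textup{C3}$(\delta)$ and has the following properties.
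\begin{itemize}
\item[i)] $|X(0)|=|\hat X(0)|\ge N_\delta$.
\item[ii)] There is a change of $G_T$, of norm at most $1/N_\delta$, after which \eqref{e.ric} has no solution on $[0,1]$.
\item[iii)] Let $\Phi,\hat\Phi$ be any continuous gains such that $\bu_1=\boldsymbol\Phi\bx$ gives $\cJ(0,0;u)\ge0$ for all $u_2$. Then $\max_t|\Phi(t)|\ge N_\delta$ and $\max_t|\hat\Phi(t)|\ge N_\delta$.
\item[iv)] The game obtained by exchanging the players and changing the sign of the cost satisfies \textup{C2}$(\delta)$, \textup{C3}$(\delta)$ and \textup{A}, and it also has the properties i) and ii).
\end{itemize}
The derivatives of any fixed order of the coefficients of $\cG^\delta$ are bounded uniformly in $\delta$.
\end{thm}
\begin{proof}
Put $\eps=2\delta\le1/200$ and $k=1/(12\eps^2)\ge3000$, so that $N_\delta=e^{k/5}$. Fix a smooth probability density $\chi$ supported in $[\frac14,\frac12]$, and take
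\[
\varphi(t)=\frac1k\int\log\big(1+e^{k(t-\tau)}\big)\chi(\tau)\,d\tau,\qquad \rho=\eps+\dot\varphi,\qquad \alpha=\varphi(1)+2\eps .
\]
The function $\varphi$ is convex and $\frac12\le\varphi(1)\le1$. The inequalities $b/(1+b)\le\log(1+b)\le b$, valid for $b>0$, give
\begin{align}
&0<\dot\varphi\le\min\{1,k\varphi\}&&\text{on }\R,\label{e.phi1}\\
&\dot\varphi\ge k\varphi/2,\qquad \varphi(t)\le k^{-1}e^{k(t-1/4)}&&\text{on }[0,\tfrac14].\label{e.phi2}
\end{align}
Moving derivatives onto $\chi$ shows that $|\varphi^{(i+1)}|\le\|\chi^{(i)}\|_{L^1}$. This proves the last sentence of the theorem.

We have $a_*=\varphi+\eps(1+t)\ge\eps$ and
\[
a_\eps(t)\le\alpha-\int_t^1(\dot\varphi-\eps\dot\varphi^2)\,d\tau\le\varphi(t)+3\eps .
\]
By convexity, $c\le\eps\dot\varphi\varphi$. Hence, by \eqref{e.phi1},
\[
a_\eps c\le(\eps+3\eps^2k)\varphi^2\le\varphi^2/2 .
\]
So Lemma \ref{l.family} applies and gives C2$(\delta)$ and C3$(\delta)$. Moreover $|B_0|$, $|R|$ and $|Z_0(1)|$ are at most $2$, and $|\det Z_0(1)|\ge1/8$. Thus $|G_T|\le16$ and $\|\cG^\delta\|\le16$.

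\smallskip
i) By \eqref{e.X22} and \eqref{e.phi2}, $|X(0)|\ge\eps k^2e^{k/2}\ge N_\delta$.

\smallskip
ii) Let $Z'$ be obtained by subtracting $\varphi(0)$ from both off-diagonal entries of $Z_0$, and let $G_T'=Z'(1)^{-1}$. Then $|G_T'-G_T|\le2\cdot16^2\varphi(0)\le e^{-k/4}$. If $X'$ solved the Riccati equation on $[0,1]$ with $X'(1)=G_T'$, the function $Y=Z'X'-I$ would satisfy
\[
\dot Y=YB_0R^{-1}B_0^\top X',\qquad Y(1)=0,
\]
and so would vanish. This is impossible, because $Z'(0)=\mathrm{diag}(a_0(0),0)$ is singular.

\smallskip
iii) Put $h=1/(32k)=3\eps^2/8$, and let $\Psi=(\Psi_y,\Psi_z)$ be either $\hat\Phi$ or $\Phi$. Consider the deterministic system \eqref{e.ex} with $u_1=\Psi x$ and $x(0)=0$. Its cost is nonnegative for every deterministic $u_2$ that vanishes on $[0,h]$. For $\Psi=\hat\Phi$ this is part of the assumption. For $\Psi=\Phi$, apply the assumption to the control $u_2\,\mathrm{sign}\,w_1(h)$, whose state has mean zero.

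\emph{Step 1: a test control.} Let $s\in\{h,2h\}$ and $s\le\sigma\le s+2h$. Take $u_2=0$ before $s$ and $u_2=1$ on $[s,\sigma]$. After $\sigma$ let $u_2$ be generated by the feedback $u_2=F_2x-(\Psi-F_1)x/\rho$, where $F=-R^{-1}B_0^\top X$. On $[\sigma,1]$ we then have $v_2=-v_1/\rho$, so $\ip{Rv}v=-(\eps+1/\rho)v_1^2\le0$. Formula \eqref{e.square} on $[\sigma,1]$ gives
\begin{equation}\label{e.test}
0\le2\cJ\le-\mu+2y(\sigma)+\int_s^\sigma\rho\,dt+\ip{X(\sigma)x(\sigma)}{x(\sigma)},\qquad \mu:=\eps\int_s^\sigma\dot y^2dt .
\end{equation}

\emph{Step 2: two-sided bounds on $y(\sigma)$.} Write $y=y(\sigma)$ and $\zeta=z(\sigma)/\varphi(\sigma)$. Then $\zeta=\omega-d$, where
\[
\omega=\frac\eps{\varphi(\sigma)}\int_s^\sigma\dot\varphi\,\dot y\,dt,\qquad d=1-\frac{\varphi(s)}{\varphi(\sigma)}\in[0,1].
\]
The Cauchy--Schwarz inequality and $c\le\eps k\varphi^2$ give
\begin{equation}\label{e.cs}
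y^2\le\frac{3\eps}4\mu,\qquad \omega^2\le\frac\mu{12\eps},\qquad |y\omega|\le\frac\mu4 .
\end{equation}
By \eqref{e.schur}, $c\ge0$ and $a_0\ge\eps$, the last term in \eqref{e.test} is at most $2y\zeta-\eps\zeta^2$. By \eqref{e.phi1} and \eqref{e.phi2}, $\rho\le2\eps$ on $[0,4h]$. So \eqref{e.test} implies
\[
0\le-\mu+2y(1-d)+2y\omega-\eps\zeta^2+4\eps h,
\]
and therefore
\begin{equation}\label{e.key}
\frac\mu2+\eps\zeta^2\le2|y|+\frac32\eps^3 .
\end{equation}
Since $\mu/2\ge2y^2/(3\eps)$, we conclude that
\begin{equation}\label{e.above}
|y(\sigma)|\le4\eps,\qquad |z(\sigma)|\le3\varphi(\sigma),\qquad s\le\sigma\le s+2h .
\end{equation}
If $\sigma\ge s+h$, then $d\ge1-e^{-1/64}\ge1/65$ by \eqref{e.phi2}. By \eqref{e.cs}, the left-hand side of \eqref{e.key} is then at least
\[
\eps\big(6\omega^2+(\omega-d)^2\big)\ge\tfrac67\eps d^2\ge\eps/5000 .
\]
Hence
\begin{equation}\label{e.below}
|y(\sigma)|\ge\eps/20000,\qquad s+h\le\sigma\le s+2h .
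\end{equation}

\emph{Step 3: comparison of two trajectories.} For $i=1,2$ let $(y_i,z_i)$ be the trajectory that starts from zero at the time $ih$ with $u_2=1$. On $[2h,3h]$ both satisfy \eqref{e.above}, and $y_1$ satisfies \eqref{e.below}. Moreover $y_2(2h)=0$, while $y_2(3h)$ satisfies \eqref{e.below}. Since $\dot y_i=\Psi_yy_i+\Psi_zz_i$, the gain $\Psi_y$ drops out of the derivative of the quotient:
\[
\frac d{dt}\Big(\frac{y_2}{y_1}\Big)=\Psi_z\,\frac{z_2y_1-z_1y_2}{y_1^2}.
\]
Integration over $[2h,3h]$ gives
\[
\frac1{80000}\le h\,\max_t|\Psi_z(t)|\cdot24\,\eps\,\varphi(3h)\Big(\frac{20000}\eps\Big)^2 .
\]
By \eqref{e.phi2}, $\varphi(3h)\le e^{-k/4}$. Therefore $\max_t|\Psi_z(t)|\ge10^{-15}e^{k/4}\ge e^{k/5}$.

\smallskip
iv) This operation exchanges C2$(\delta)$ and C3$(\delta)$ and replaces $X$ by $-X$. It turns the inequality $\cJ(0,0;(u_1,0))\le0$ of Lemma \ref{l.family} into A.
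\end{proof}

\begin{rem}
Fix $\Lambda\ge16$. Theorems \ref{t.upper} and \ref{t.lower} show that, in each of the classes a) and b), the supremum of $\log|\hat X(0)|$ is of exact order $\delta^{-2}$ as $\delta\to0$. The game in iv) satisfies all the hypotheses of \cite[Theorem 2.2]{AD}. Its open-loop Stackelberg value from the unit initial state $(0,1)$ is at least $N_\delta/2$.
\end{rem}

\subsection{Examples with constant coefficients}
The first example shows that Theorem \ref{t.upper} and Corollary \ref{c.sing} fail if only C1$(\delta)$ and C2$(\delta)$ are assumed. For $0<\gamma\le1$ consider the scalar game
\begin{equation}\label{e.scalar}
\dot x=u_1+2u_2,\qquad 2\cJ=\E\Big[-\gamma x(1)^2+\int_0^1\big(u_1^2+4u_1u_2+u_2^2\big)dt\Big],
\end{equation}
whose norm is $3$.

\begin{prop}\label{p.none}
For every $\gamma<1$ the game \eqref{e.scalar} satisfies \textup{C1}$(\frac12)$ and \textup{C2}$(\frac12)$, while $X(0)=-\gamma/(1-\gamma)$. For $\gamma=1$ these two conditions hold on every interval $[s,1]$ with $s>0$, but the game is not solvable on $[0,1]$.
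\end{prop}
\begin{proof}
Here $B_0$ is the first row of $R$. So the Riccati equation is $\dot X=X^2$, $X(1)=-\gamma$, and
\[
X(t)=-\frac1{t-1+1/\gamma},\qquad F_1=-X,\qquad F_2=0 .
\]
The law $u_2=-2u_1$ gives $2\cJ\le-3\|u_1\|^2$. On any interval $[s,1]$ on which $X$ exists, the law $u_1=-Xx$ gives $2\cJ=\|u_2\|^2$ from the zero state, by \eqref{e.square}. For $\gamma=1$ we have $X(t)=-1/t$.
\end{proof}

The games of Theorem \ref{t.lower} are time-varying. The second example shows that every power of $1/\delta$ is exceeded with constant coefficients, if the dimension and the norm may depend on the power.

\begin{prop}\label{p.const}
For every integer $\ell\ge1$ there are constants $\Lambda_\ell,c_\ell>0$ with the following property. For each $\delta\in(0,1/(8\ell)]$ there is a game with constant coefficients, $T=1$, $n=\ell+1$ and norm at most $\Lambda_\ell$, which satisfies \textup{C2}$(\delta)$ and \textup{C3}$(\delta)$ and has $|X(0)|\ge c_\ell\,\delta^{1-4\ell}$.
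\end{prop}
\begin{proof}
In \eqref{e.ex} take $\eps=2\delta$, $\rho=1$, $\alpha=1+\eps$ and $\varphi(t)=(t+t_0)^\ell$, where $t_0=12\ell\eps^2$. Then $a_*=t+\eps$, $a_\eps\le t+3\eps$ and $c\le\eps\dot\varphi\varphi$. Hence
\[
a_\eps c\le\eps\ell\,\frac{t+3\eps}{t+t_0}\,\varphi^2\le\Big(\eps\ell+\frac14\Big)\varphi^2\le\frac{\varphi^2}2 .
\]
So Lemma \ref{l.family} applies, $|G_T|$ is bounded in terms of $\ell$, and $|X_{22}(0)|\ge\eps t_0^{-2\ell}$. Now consider the system with constant coefficients
\[
\dot y=u_1,\qquad \dot z_1=\eps u_1-u_2,\qquad \dot z_{i+1}=-z_i\quad(1\le i<\ell).
\]
The function $z=\sum_{i=1}^\ell\varphi^{(i)}(t)z_i$ satisfies the second equation in \eqref{e.ex}. Write $(y,z)=\Theta(t)(y,z_1,\dots,z_\ell)$, keep the running cost, and use the terminal weight $\Theta(1)^\top G_T\Theta(1)$. The new game has the same cost, so it satisfies C2$(\delta)$ and C3$(\delta)$ with the gains multiplied by $\Theta$. Its Riccati solution is $\Theta^\top X\Theta$. At $t=0$ the last diagonal entry of this matrix is $(\ell!)^2X_{22}(0)$.
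\end{proof}

\section{Conclusion}
We have studied how far the solvability criterion of \cite{AD} can be made quantitative for games with bounded coefficients and horizon. With zero gains, a margin $\delta$ bounds the Riccati solution by $C/\delta$. With arbitrary state-feedback gains, the worst case is $\exp(\Theta(\delta^{-2}))$, and the gains themselves may have to be that large. The worst case for the solution is the same if the follower also uses the leader's control and condition A holds. Without A, the margin gives no bound in that setting. We have not determined the best constant in the exponent. We also leave open whether the order $\exp(c/\delta^2)$ can be reached by games with constant coefficients of bounded norm.

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{l.op}]
a) Formula \eqref{e.ito} with $\bY=I$ gives $\frac d{dt}\E|x|^2\le C(\E|x|^2+\E|u|^2)$. Only the norms of $\bA$, $\bB$, $\sum_j\bC_j^\top\bC_j$ and $\sum_j\bD_j^\top\bD_j$ enter here, so $C$ does not depend on $n,m_1,m_2,r$. By Gronwall's lemma,
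\[
\sup_{s\le t\le T}\E|x(t)|^2\le C(\|\xi\|^2+\|u\|^2).
\]
Hence $2\cJ$ is a quadratic form in $(\xi,u)$ of norm at most $C$, which defines the three operators. Let $x'$ be the state of $\cG'$ for the same $(\xi,u)$. Then $x'-x$ solves \eqref{e.sys} with zero control, zero initial state, and additional drift and diffusion terms of $L^2$ norm at most $C\|\cG'-\cG\|(\|\xi\|+\|u\|)$. The same estimate, applied to $x'-x$, shows that the two quadratic forms differ by at most $C\|\cG'-\cG\|$ in norm.

b) Formula \eqref{e.square} follows from \eqref{e.ito} with $\bY=\bX$ and from \eqref{e.ric}, by completing the square (compare \cite[Lemma 2.1]{AD}). Given $v$, one recovers $u$ by solving the linear mean-field SDE obtained from \eqref{e.sys} with $\bu=\bF\bx+\bv$. So $V$ has a bounded inverse. If $\xi=0$ and one of $u,v$ vanishes before $\sigma$, then so do the state and the other one. By \eqref{e.square}, $H_s=V^*\cR V$, and this operator is boundedly invertible.

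For general $\xi$, formula \eqref{e.square} shows that the control with $v=0$ is a critical point of $\cJ(s,\xi;\cdot)$, with critical value $\frac12\E\ip{\bX(s)\bxi}{\bxi}$. By a), the only critical point is $-H_s^{-1}\Gamma_s\xi$. Comparing the two expressions for the critical value gives \eqref{e.X}.
\end{proof}

\end{document}
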